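# THE COMPLEXITY OF APPROXIMATE LEAST-SQUARES MINOR SUBSPACE TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of tracking an $m$-dimensional minor subspace of $n$-dimensional data to within a factor $1+\varepsilon$ of the least-squares optimum, for an exponential window of length $N\ge n$. Let $\omega$ be the bit-complexity exponent of integer matrix multiplication. For every $\alpha>\omega$, we give a randomized algorithm whose amortized cost per sample is $mn+n^\alpha/N$, times a polynomial in $1/\varepsilon$ and the data word length $b$. It meets the criterion at every instant, up to an additive $2^{-b}$, for any data that do not depend on its random choices. No eigenvalue gap or stationarity is assumed. For $m\le n/2$ and $N$ polynomial in $n$, we prove that the exponent $\omega$ cannot be lowered. Minor and principal subspace tracking therefore have the same cost exponent for all such $m$ and $N$ if and only if $\omega=2$.

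## 1. INTRODUCTION

Minor subspace analysis (MSA) takes a sequence of $n$-dimensional vectors $\mathbf x(k)$ and seeks, at each instant, an $(m\times n)$ matrix $\mathbf W(k)$ with orthonormal rows, $m<n$, that makes the output energy

$$\mathcal J_k(\mathbf W)=\sum_{l=1}^k\lambda^{k-l}\|\mathbf W\mathbf x(l)\|^2,\qquad \lambda=1-1/N, \tag{1}$$

close to its minimum $\mathcal J_k^*$ over such matrices. Principal subspace analysis (PSA) minimizes instead the similarly weighted energy of the residuals $\mathbf x(l)-\mathbf W^T\mathbf W\mathbf x(l)$. Both tasks arise in frequency estimation and array processing.

Yang's PAST algorithm [1] is an approximate least-squares PSA method that needs $\mathcal O(mn)$ operations per sample. Douglas and Sun [2] sought an MSA method of the same kind and cost, and derived M-PAST by reversing the sign of the gain in a Householder form of PAST. Later fast trackers appear in [3, 4]. None of these linear-complexity recursions is known to keep (1) near its minimum on general data. Regret bounds for online PCA [5] and the dynamic power method [6] do apply to arbitrary data, but when used for MSA their errors scale with the strongest signal. Updating a full decomposition [7] avoids this defect at a cost of about $n^2$ per sample.

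The closest earlier result concerns regression. Jiang, Peng, and Weinstein [8] maintain a $(1+\varepsilon)$-optimal least-squares solution under row insertions, in total time nearly linear in the input plus a term cubic in $n$. Over a window of length $n$, this is again $n^2$ per sample. They also show that high accuracy requires nearly $n^2$ per sample under the online matrix-vector conjecture [9]. The obstacle is that each estimate is due before the next sample arrives, which appears to rule out fast matrix multiplication.

In this paper, we show that the obstacle disappears at accuracy $1+\varepsilon$, and we find the exact cost exponent. For randomized trackers with amortized cost, data independent of the tracker's random choices, $m\le n/2$, and $n\le N\le n^{\mathcal O(1)}$, the cost per sample is

$$mn+n^{\omega}/N, \tag{2}$$

up to an arbitrarily small power of $n$ and polynomial factors in the word length and $1/\varepsilon$. Here $\omega<2.372$ by [10], and a recent preprint [11] gives $\omega\le 9/4$. The linear complexity sought in [2] is thus compatible with a least-squares guarantee when $mN$ exceeds about $n^{\omega-1}$, and not otherwise. The lower bound uses no hardness conjecture. For dense rows, the algorithm also lowers the exponent of the cubic term in [8] to any number above $\omega$.

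## 2. PRINCIPAL SUBSPACE ANALYSIS

We first review tools that give a PSA tracker of linear complexity. They are used again in the MSA algorithm.

Eigenvalues $\lambda_i(\cdot)$ are in increasing order. We write $\mathbf A\approx_\gamma\mathbf B$ if $e^{-\gamma}\mathbf B\preceq\mathbf A\preceq e^\gamma\mathbf B$. A *minor $r$-subspace* is one spanned by eigenvectors for $\lambda_1,\dots,\lambda_r$. We set $F(\mathbf A)=\sum_{i\le m}\lambda_i(\mathbf A)$, and $\mathbf A|\mathcal V$ denotes the compression of $\mathbf A$ to a subspace $\mathcal V$. The symbol $\widetilde{\mathcal O}$ hides a polynomial in $b/\varepsilon$, where $b\ge\log_2(nN)$ is the data word length.

The first tool is a backward-error form of randomized subspace iteration [12, 13].

**Lemma 1:** *Let $\mathbf I\preceq\mathbf B\preceq\kappa\mathbf I$ be $(d\times d)$, let $\mathbf G$ be a $(d\times r)$ standard Gaussian matrix with $r\le d$, and let $0<\gamma,\xi<1$. If*

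$$p\ge \frac2\gamma\ln\frac{128\,\kappa d^3}{\gamma\xi^3}, \tag{3}$$

*then, with probability at least $1-\xi$, the range of $\mathbf B^{-p}\mathbf G$ is a minor $r$-subspace of some $\widehat{\mathbf B}\approx_\gamma\mathbf B$.*

For $r=m$, an orthonormal basis $\mathbf Y$ of this range therefore satisfies

$$F(\mathbf B)\le\operatorname{tr}\mathbf Y^T\mathbf B\mathbf Y\le e^{2\gamma}F(\mathbf B). \tag{4}$$

The second tool is the identity

$$\mathbf M_1^p-\mathbf M_0^p=\sum_{i=0}^{p-1}\mathbf M_1^i(\mathbf M_1-\mathbf M_0)\mathbf M_0^{p-1-i}. \tag{5}$$

It turns a rank-one change in $\mathbf M$ into $p$ rank-one changes in $\mathbf M^p\mathbf G$. Each change $\mathbf u\mathbf v^T$ is absorbed into a $(d\times m)$ QR factorization $\mathbf Y\mathbf T$ in $\mathcal O(dm)$ operations [14]. One writes $\mathbf u=\mathbf Y\mathbf y+\mathbf e$ with $\mathbf Y^T\mathbf e=\mathbf 0$, appends $\mathbf e/\|\mathbf e\|$ to $\mathbf Y$, restores triangular form with $\mathcal O(m)$ Givens rotations, and drops the last column.

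For PSA, the data can first be replaced by a random sketch with $\widetilde{\mathcal O}(m)$ columns [15]. This gives the following benchmark, in the model specified in Section 4.

**Proposition 1:** *For all $m<n\le N$, there is a PSA tracker of cost $\widetilde{\mathcal O}(mn)$ per sample.*

Such a sketch loses the small eigenvalues, so MSA needs a different reduction.

## 3. THE NESTED PROJECTION ALGORITHM

The algorithm restarts every $N$ samples. Put $\delta=2^{-b-1}/n$ and $\kappa=16nN/\delta$. In the block that follows time $k_0$, define for $0\le t\le N$

$$\mathbf A(t)=\mathbf I+\delta^{-1}\sum_{l\le k_0+t}\lambda^{k_0-l}\mathbf x(l)\mathbf x^T(l). \tag{6}$$

Then $\mathbf A(t)=\mathbf A(t-1)+\mathbf a(t)\mathbf a^T(t)$, where $\mathbf a(t)=(\delta\lambda^t)^{-1/2}\mathbf x(k_0+t)$, and $\mathbf I\preceq\mathbf A(t)\preceq(\kappa/2)\mathbf I$.

We want a smaller subspace that will contain a good solution for many future samples. The current minor eigenvectors do not suffice, because one strong sample can force a correction outside their span while barely changing the optimum. We therefore add random directions whose covariance is the inverse of the current matrix.

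**Lemma 2:** *Let $\mathbf 0\prec\mathbf A\preceq\mathbf A'$ be fixed $(d\times d)$ matrices, $2m\le r<d$, and $0<\eta\le1/2$. Suppose that*

$$\ln\det\mathbf A'-\ln\det\mathbf A\le\eta r/4. \tag{7}$$

*Let $\mathcal V$ be spanned by a fixed minor $r$-subspace of $\mathbf A$ and $r$ independent $\mathcal N(\mathbf 0,\mathbf C)$ vectors, where $\frac12\mathbf A^{-1}\preceq\mathbf C\preceq2\mathbf A^{-1}$. With probability at least $1-2e^{-r/32}$,*

$$F(\mathbf A'|\mathcal V)\le e^{2\eta}\left[F(\mathbf A)+\frac{2^{14}d}{\eta r}\big(F(\mathbf A')-F(\mathbf A)\big)\right]. \tag{8}$$

The loss in (8) is only linear in $d/r$. A subspace that is $K$ times smaller thus needs replacing about $K$ times per block, whereas its matrix products are about $K^{\omega-1}$ times cheaper. This balance lets us recurse. The random directions resemble those of the ensemble Kalman filter [16], and recursive rebuilding of smaller instances is familiar from dynamic graph algorithms [17].

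Fix $\alpha\in(\omega,3]$ and a large absolute constant $c$, and set

$$H=\lceil\log_2n\rceil,\quad \eta=\frac{\varepsilon}{14H},\quad P=\frac{2^{20}\ln\kappa}{\eta^2},\quad K=\lceil P^{1/(\alpha-2)}\rceil,$$

$$\rho=\frac{\eta^2}{2^{18}K},\quad\gamma=\frac\rho4,\quad\xi=2^{-cb},\quad r_0=\max\{2m,\lceil32\ln(2/\xi)\rceil\}. \tag{9}$$

Let $p$ be the least integer satisfying (3) with $d=n$.

The algorithm keeps a chain of *nodes*. A node of dimension $d$, created at time $t_0$, receives an $(n\times d)$ matrix $\mathbf Q$ with orthonormal columns and a $(d\times d)$ matrix $\mathbf B(t_0)$. Its *reference matrix* is

$$\mathbf B(t)=\mathbf B(t_0)+\sum_{t_0<l\le t}\mathbf Q^T\mathbf a(l)\mathbf a^T(l)\mathbf Q. \tag{10}$$

The root has $\mathbf Q=\mathbf I$ and $\mathbf B(0)\approx_{2\gamma}\mathbf A(0)$, obtained by sketching stored samples. All random matrices below are drawn afresh.

**Leaf.** A node with $d<4Kr_0$ is a leaf and has height zero. On creation, it draws a $(d\times m)$ Gaussian matrix $\mathbf G$. At each instant it updates $\mathbf B(t)$ and its inverse, and uses (5) to update an orthonormal basis $\mathbf Y$ for the range of $\mathbf B^{-p}(t)\mathbf G$. Applying the same column operations to $\mathbf Q\mathbf Y$ and $\mathbf B(t)\mathbf Y$, it reports

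$$\mathbf W=(\mathbf Q\mathbf Y)^T,\qquad f=\operatorname{tr}\mathbf Y^T\mathbf B(t)\mathbf Y. \tag{11}$$

**Internal node.** Any other node holds only a snapshot $\widetilde{\mathbf B}$, initially $\mathbf B(t_0)$. On creation, it performs the following *build*.

1. Compute $\widetilde F$ with $F(\widetilde{\mathbf B})\le\widetilde F\le e^{2\gamma}F(\widetilde{\mathbf B})$, using (4).
2. Draw $(d\times r)$ Gaussian matrices $\mathbf G_1,\mathbf G_2$, where $r=\lfloor d/(2K)\rfloor$, and form

$$\mathbf U=[\,\widetilde{\mathbf B}^{-p}\mathbf G_1\;\;\widetilde{\mathbf B}^{-1/2}\mathbf G_2\,],\qquad\mathbf V=\mathbf U(\mathbf U^T\mathbf U)^{-1/2}. \tag{12}$$

3. Create a child with basis $\mathbf Q\mathbf V$ and initial matrix $\mathbf V^T\widetilde{\mathbf B}\mathbf V$.

At each instant, a node of height $h\ge1$ passes the sample to its child, receives a report $(\mathbf W,f)$, and tests whether

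$$f\le e^{5h\eta}\widetilde F. \tag{13}$$

If so, it passes the report upward. Otherwise it *refreshes*. It discards its descendants and adds to $\widetilde{\mathbf B}$ a $\approx_\gamma$ sketch of the terms of (10) received since its last build. It then builds again and passes upward the report of the new child. The output $\mathbf W(k)$ is the matrix reported by the root.

## 4. ANALYSIS

We work under the following assumptions.

1. $N\ge n$, $b\ge\log_2(nN)$, and $0<\varepsilon\le1$. The entries of $\mathbf x(k)$ are multiples of $2^{-b}$ in $[-1,1]$. The sequence is otherwise arbitrary, but it does not depend on the algorithm's random bits.
2. An *MSA tracker* writes out $\mathbf W(k)$ before reading $\mathbf x(k+1)$. In each block $jN<k\le(j+1)N$, with probability at least $1-2^{-b}$, all of its outputs satisfy

$$\|\mathbf W(k)\mathbf W^T(k)-\mathbf I\|\le2^{-b},\qquad\mathcal J_k(\mathbf W(k))\le(1+\varepsilon)\mathcal J_k^*+2^{-b}. \tag{14}$$

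   A *PSA tracker* is defined in the same way for the residual energy.

3. The *cost per sample* is the largest number of bit operations used in a block on a randomized random-access machine, divided by $N$.

We define $\omega$ as the infimum of the exponents with which this machine can multiply $(n\times n)$ zero-one matrices over the integers with bounded error. It is at least 2 and at most the algebraic exponent bounded in [10, 11]. Our two main results follow. All proofs are given in the Appendix.

**Theorem 1:** *For every $\alpha\in(\omega,3]$ and all $m<n\le N$, the nested projection algorithm, run with words of $\widetilde{\mathcal O}(1)$ bits, is an MSA tracker whose cost per sample is*

$$\widetilde{\mathcal O}(mn+n^\alpha/N).$$

*The hidden polynomial depends only on $\alpha$.*

**Theorem 2:** *Let $m(n)\le n/2$ and $n\le N(n)\le n^{\mathcal O(1)}$ be computable in time $\mathcal O(n)$. If an MSA tracker for these parameters and some fixed $\varepsilon$ has cost $n^\tau b^{\mathcal O(1)}/N$ per sample, then $\tau\ge\omega$.*

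Computing a basis of a kernel is known to be as hard as matrix multiplication for exact algebraic algorithms [18]. Theorem 2 treats an approximate, randomized tracker as a black box. It applies even when $m=1$ and $b=\mathcal O(\log n)$.

**Corollary 1:** *Let $m=\max\{1,\lfloor n^\mu/2\rfloor\}$ and $N=\lceil n^\nu\rceil$, with rational $\mu\in[0,1]$ and $\nu\ge1$, and fix $\varepsilon$. The infimum of the exponents $\sigma$ for which a cost of $n^\sigma b^{\mathcal O(1)}$ per sample is attainable equals*

$$1+\mu\ \text{ for PSA},\qquad\max\{1+\mu,\ \omega-\nu\}\ \text{ for MSA}.$$

*These agree for all $\mu$ and $\nu$ if and only if $\omega=2$.*

This follows from Proposition 1 and the two theorems, since writing $\mathbf W(k)$ takes $mn$ operations.

The algorithm stores $\widetilde{\mathcal O}(nN)$ bits. Storage linear in $mn$ is impossible in general, because an approximate null vector of $n-1$ streamed vectors already requires $\Omega(n^2)$ bits [19].

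## 5. EXAMPLES

Take $\omega\le9/4$ from [11], and ignore arbitrarily small powers of $n$. One minor component with a window $N=n$ can be tracked at cost $n^{5/4}$ per sample, in place of $n^2$. The cost is linear in $mn$ for every $m$ once $N\ge n^{5/4}$, and for every $N\ge n$ once $m\ge n^{1/4}$. The eigenvalue spread enters only through the word length. These are asymptotic statements. The constants in (9) are large, and we make no claim about practical speed.

The method also applies to recursive least squares. For $b$-bit pairs $(\mathbf x(k),d(k))$ with entries in $[-1,1]$, let

$$E_k(\boldsymbol\theta)=2^{-b}(1+\|\boldsymbol\theta\|^2)+\sum_{l\le k}\big(d(l)-\boldsymbol\theta^T\mathbf x(l)\big)^2.$$

**Corollary 2:** *Let $\alpha\in(\omega,3]$, $T\ge n$, and $b\ge\log_2(nT)$. For any $T$ pairs fixed in advance, one can output after each pair a vector with $E_k(\boldsymbol\theta(k))\le(1+\varepsilon)\min E_k$. The total cost is $\widetilde{\mathcal O}(nT+n^\alpha)$ bit operations, and the failure probability is at most $2^{-b}$.*

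## 6. CONCLUSIONS

We have found the exponent of the amortized cost of approximate least-squares minor subspace tracking, for $m\le n/2$ and polynomially long windows $N\ge n$. Beyond the cost of writing the estimates, the task is equivalent in exponent to one $(n\times n)$ matrix product per window. The principal subspace task carries no such term. We leave open whether the same cost is attainable deterministically, or for data that react to the tracker's outputs.

## 7. APPENDIX

We use the following standard facts.

**(F1)** For an $(s\times r)$ standard Gaussian matrix, the bound $\sigma_{\max}\le\sqrt r+\sqrt s+t$ fails with probability at most $e^{-t^2/2}$. So does the bound $\sigma_{\min}\ge\sqrt r-\sqrt s-t$ when $s\le r$ [20].

**(F2)** If a $(d\times r)$ matrix, $r\le d$, has independent centered Gaussian columns with covariances at least $\sigma^2\mathbf I$, then $\sigma_{\min}\ge\sigma\xi r^{-3/2}$ with probability at least $1-\xi$. Indeed, each column lies within $\sigma\xi/r$ of the span of the others with probability at most $\xi/r$.

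**(F3)** Let $\mathbf M$ be a fixed $(d\times s)$ matrix. A subsampled randomized Hadamard matrix $\boldsymbol\Omega$ with $\mathcal O(\gamma^{-2}(d+\ln(s/\xi))\ln(d/\xi))$ columns satisfies $\mathbf M\boldsymbol\Omega\boldsymbol\Omega^T\mathbf M^T\approx_\gamma\mathbf M\mathbf M^T$ with probability at least $1-\xi$. It can be applied to a row in $\mathcal O(s\log s)$ operations [21, 22]. If $s$ is below this number of columns, we take $\boldsymbol\Omega=\mathbf I$.

*Proof of Lemma 1:*

Work in an eigenbasis of $\mathbf B$, and put $\theta=\lambda_r(\mathbf B)$. Let $i$ eigenvalues lie below $e^{-\gamma/2}\theta$, and let $j$ be at most $e^{\gamma/2}\theta$. Then $i<r\le j$. Split $\mathbf G$ into its first $r$ rows $\mathbf G_1$ and the remainder $\mathbf G_2$, and split the eigenvalue matrix likewise. The range $\mathcal E$ of $\mathbf B^{-p}\mathbf G$ is that of

$$\begin{bmatrix}\mathbf I\\ \boldsymbol\Phi\end{bmatrix},\qquad\boldsymbol\Phi=\boldsymbol\Lambda_2^{-p}\mathbf G_2\mathbf G_1^{-1}\boldsymbol\Lambda_1^p.$$

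By (F2) and Markov's inequality, $\|\mathbf G_2\mathbf G_1^{-1}\|_F\le(2d/\xi)^3$ with probability at least $1-\xi$.

Set to zero the entries of $\boldsymbol\Phi$ in columns $1,\dots,i$ and in the rows belonging to $\lambda_{j+1},\dots,\lambda_d$. Each such entry contains a factor of at most $e^{-p\gamma/2}$. By (3), the change has norm at most $\gamma/(16\kappa)$. The new range $\mathcal E_0$ contains the first $i$ eigenvectors and lies in the span of the first $j$.

The displayed basis has singular values at least one, so the sines of the principal angles between $\mathcal E$ and $\mathcal E_0$ are at most $\gamma/(16\kappa)$. Hence $\mathcal E=\mathbf O\mathcal E_0$ for an orthogonal $\mathbf O$ with $\|\mathbf O-\mathbf I\|\le\gamma/(8\kappa)$.

Replace $\lambda_{i+1},\dots,\lambda_j$ by $\theta$ to obtain $\mathbf B_0\approx_{\gamma/2}\mathbf B$. Then $\mathcal E_0$ is a minor $r$-subspace of $\mathbf B_0$, and $\mathcal E$ is one of $\widehat{\mathbf B}=\mathbf O\mathbf B_0\mathbf O^T$. Finally, $\|\widehat{\mathbf B}-\mathbf B_0\|\le\gamma/4$ and $\mathbf B_0\succeq\mathbf I$ give $\widehat{\mathbf B}\approx_{\gamma/2}\mathbf B_0$. □

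*Proof of Lemma 2:*

Let $\mathcal E$ be the minor $r$-subspace. Write $\boldsymbol\Delta=\mathbf A'-\mathbf A$, $\theta=e^{-\eta}\lambda_r(\mathbf A)$, and $\|\mathbf X\|_{\mathbf A}^2=\operatorname{tr}\mathbf X^T\mathbf A\mathbf X$. Define the capped objective

$$F_\theta(\mathbf B)=\sum_{i\le m}\min\{\lambda_i(\mathbf B),\theta\}=m\theta+\min_{\mathbf U}\operatorname{tr}\mathbf U^T(\mathbf B-\theta\mathbf I)\mathbf U, \tag{15}$$

where $\mathbf U$ has at most $m$ columns and $\|\mathbf U\|\le1$.

The eigenvalues of $\mathbf A^{-1}\mathbf A'$ are at least one, and by (7) at most $r/4$ of them exceed $e^\eta$. There is thus a subspace $\mathcal L$ of codimension at most $r/4$ on which $\|\mathbf u\|_{\mathbf A'}^2\le e^\eta\|\mathbf u\|_{\mathbf A}^2$. In particular, $\|\mathbf u\|_{\boldsymbol\Delta}\le\|\mathbf u\|_{\mathbf A}$ on $\mathcal L$. Since $\dim(\mathcal E\cap\mathcal L)\ge m$, we have $\lambda_m(\mathbf A'|\mathcal V)\le e^{2\eta}\theta$. Therefore

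$$F(\mathbf A'|\mathcal V)\le e^{2\eta}F_\theta(\mathbf A'|\mathcal V). \tag{16}$$

We next construct a linear map $\mathbf S:\mathcal E^\perp\to\mathcal V\cap\mathcal E^\perp$ such that

$$\mathbf S\mathbf u-\mathbf u\in\mathcal L,\qquad\|\mathbf S\mathbf u\|_{\mathbf A}^2\le M\|\mathbf u\|_{\mathbf A}^2,\qquad M=576\,d/r. \tag{17}$$

Let $\mathbf C_\perp=\mathbf C|\mathcal E^\perp$. The projections of the random vectors onto $\mathcal E^\perp$ lie in $\mathcal V$ and are the columns of $\mathbf C_\perp^{1/2}\mathbf G$, with $\mathbf G$ standard Gaussian. Within $\mathcal E^\perp$, the space $\mathcal L\cap\mathcal E^\perp$ is the kernel of $\mathbf P\mathbf C_\perp^{-1/2}$, for a fixed matrix $\mathbf P$ with at most $r/4$ orthonormal rows. By (F1), with the stated probability, $\|\mathbf G\|\le3\sqrt d$ and $\sigma_{\min}(\mathbf P\mathbf G)\ge\sqrt r/4$. Take

$$\mathbf S=\mathbf C_\perp^{1/2}\mathbf G(\mathbf P\mathbf G)^+\mathbf P\mathbf C_\perp^{-1/2},$$

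or $\mathbf S=\mathbf 0$ if $\mathbf P$ has no rows. Since $\mathcal E$ is invariant under $\mathbf A$, the matrix $\mathbf C_\perp^{-1}$ is within a factor of two of $\mathbf A|\mathcal E^\perp$. This proves (17).

Let $\mathbf X$ contain those of the first $m$ orthonormal eigenvectors of $\mathbf A'$ whose eigenvalues are below $\theta$. Split $\mathbf X=\mathbf X_1+\mathbf X_2$ along $\mathcal E$ and $\mathcal E^\perp$. Then $F_\theta(\mathbf A')-F_\theta(\mathbf A)=D_1+D_2+D_3$, where

$$D_1=m\theta+\operatorname{tr}\mathbf X_1^T(\mathbf A-\theta\mathbf I)\mathbf X_1-F_\theta(\mathbf A),$$

$$D_2=\operatorname{tr}\mathbf X_2^T(\mathbf A-\theta\mathbf I)\mathbf X_2,\qquad D_3=\|\mathbf X\|_{\boldsymbol\Delta}^2.$$

Here $D_1\ge0$ by (15), $D_2\ge(\eta/2)\|\mathbf X_2\|_{\mathbf A}^2$ by the choice of $\theta$, and $D_3\ge0$. Monotonicity of the eigenvalues gives $D_1+D_2+D_3\le F(\mathbf A')-F(\mathbf A)$.

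The matrix $\mathbf U=\mathbf X_1+\mathbf S\mathbf X_2$ has its columns in $\mathcal V$. By (17), $\|\mathbf U-\mathbf X\|_{\boldsymbol\Delta}^2\le\|\mathbf U-\mathbf X\|_{\mathbf A}^2\le4M\|\mathbf X_2\|_{\mathbf A}^2$. Hence

$$\|\mathbf U\|_{\mathbf A'}^2\le\|\mathbf X_1\|_{\mathbf A}^2+9M\|\mathbf X_2\|_{\mathbf A}^2+2D_3.$$

Now reduce to one every singular value of $\mathbf U$ that exceeds one. This does not increase $\|\mathbf U\|_{\mathbf A'}$. The squared Frobenius norm remains at least $\|\mathbf X_1\|_F^2$, because $\mathbf U^T\mathbf U\succeq\mathbf X_1^T\mathbf X_1$ and $\|\mathbf X_1\|\le1$. Using the resulting matrix in (15),

$$F_\theta(\mathbf A'|\mathcal V)\le F_\theta(\mathbf A)+D_1+\frac{18M}{\eta}D_2+2D_3.$$

Together with (16), $F_\theta\le F$, and $18\cdot576<2^{14}$, this gives (8). □

*Proof of Theorem 1:*

We first use exact arithmetic, except that the comparison (13) may be in error by a factor $e^{\pm\gamma}$.

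*Random events.* A block contains $\mathcal O(NH^2)$ builds, leaves, and sketches. For each fresh draw, condition on all earlier draws. The basis of the node concerned and its entire sequence (10) are then fixed, by Assumption 1. We may therefore apply Lemma 1, Lemma 2, (F2), and (F3) at every relevant later instant. In (12), we regard $\mathbf G_2$ as drawn after $\mathbf G_1$. There are $\mathcal O(N^2H^2)$ events, each failing with probability at most $\xi$. For large $c$, they all hold with probability at least $1-2^{-b-1}$, which we now assume.

Consider an internal node whose last build was at $t_1$, and put $\boldsymbol\Delta=\mathbf B(t)-\mathbf B(t_1)$. Its snapshot is its initial matrix plus a sum of sketches, so $\widetilde{\mathbf B}\approx_\gamma\mathbf B(t_1)$. The reference matrix of its child is

$$\mathbf B_c(t)=\mathbf V^T(\widetilde{\mathbf B}+\boldsymbol\Delta)\mathbf V\approx_\gamma\mathbf V^T\mathbf B(t)\mathbf V.$$

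The depth is at most $H$. Every node therefore satisfies

$$\mathbf B(t)\approx_{(H+2)\gamma}\mathbf Q^T\mathbf A(t)\mathbf Q. \tag{18}$$

The identity term in (6) is never sketched, so all reference matrices and snapshots lie between $\mathbf I$ and $\kappa\mathbf I$.

*Accuracy.* We show by induction on the height $h$ that every report of a node satisfies

$$f\le e^{(5h+1)\eta}F(\mathbf B(t)). \tag{19}$$

For a leaf, this follows from (4). For an internal node, define

$$\Psi(t)=\ln F(\mathbf B(t))+d^{-1}\ln\det\mathbf B(t).$$

Both terms are nondecreasing, and $\Psi$ increases by at most $2\ln\kappa$ over the life of the node.

Suppose that $\Psi(t)-\Psi(t_1)\le\rho$. Let $\widehat{\mathbf B}\approx_\gamma\widetilde{\mathbf B}$ be the matrix given by Lemma 1 for $\mathbf G_1$. Since $\widehat{\mathbf B}\approx_{2\gamma}\mathbf B(t_1)$ and $\widehat{\mathbf B}+\boldsymbol\Delta\approx_{2\gamma}\mathbf B(t)$,

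$$\ln\det(\widehat{\mathbf B}+\boldsymbol\Delta)-\ln\det\widehat{\mathbf B}\le2\rho d,\qquad F(\widehat{\mathbf B}+\boldsymbol\Delta)\le(1+4\rho)F(\widehat{\mathbf B}).$$

As $d/r\le4K$, condition (7) holds. Apply Lemma 2 to $\widehat{\mathbf B}$ and $\widehat{\mathbf B}+\boldsymbol\Delta$, with $\mathbf C=\widetilde{\mathbf B}^{-1}$. By (9),

$$F(\mathbf B_c(t))\le e^{\gamma}e^{2\eta}(1+\eta)F(\widehat{\mathbf B})\le e^{3\eta+2\gamma}\widetilde F.$$

The induction hypothesis for the child now gives $f\le e^{5h\eta-2\gamma}\widetilde F$, so the test is passed. This argument also covers $t=t_1$, immediately after a build.

Every report of the node thus has $f\le e^{5h\eta+\gamma}\widetilde F\le e^{5h\eta+4\gamma}F(\mathbf B(t_1))$, which proves (19). Applying (19) at the root and (18) at the root and the leaf,

$$\operatorname{tr}\mathbf W\mathbf A(t)\mathbf W^T\le e^{7H\eta}F(\mathbf A(t))=e^{\varepsilon/2}F(\mathbf A(t)). \tag{20}$$

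By (6), this implies $\mathcal J_k(\mathbf W)\le(1+\varepsilon)\mathcal J_k^*+m\delta$, and $m\delta\le2^{-b-1}$.

*Cost.* We have also shown that a refresh requires $\Psi(t)-\Psi(t_1)>\rho$. Each node therefore has at most $1+2\rho^{-1}\ln\kappa\le KP\le K^{\alpha-1}$ children. Nodes at depth $j$ have a common dimension $d\le n/K^j$, so at most $(n/d)^{\alpha-1}$ of them are created in a block.

Splitting into bit planes and square blocks, a product with one dimension $n$ and two dimensions $\widetilde{\mathcal O}(d)$ costs $\widetilde{\mathcal O}(nd^{\alpha-1})$. Repetition makes its failure probability negligible. A build, or the creation of a leaf, uses $\widetilde{\mathcal O}(1)$ such products; inverse square roots are treated below. A refresh covering $s$ samples applies (F3) before multiplying by $\mathbf Q^T$, and costs $\widetilde{\mathcal O}(ns+nd^{\alpha-1})$.

Refreshes at a given depth cover disjoint sets of samples. The cost at each depth is therefore

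$$\widetilde{\mathcal O}\big(nN+(n/d)^{\alpha-1}KP\,nd^{\alpha-1}\big)=\widetilde{\mathcal O}(nN+n^\alpha).$$

One leaf is updated per sample, at cost $\widetilde{\mathcal O}(pnd)=\widetilde{\mathcal O}(mn)$. To initialize the root, we sketch the last $N\lceil\ln(\kappa/\gamma)\rceil$ samples, at cost $\widetilde{\mathcal O}(nN+n^\alpha)$. Older samples contribute at most $\gamma/16$ to (6). The total per block is $\widetilde{\mathcal O}(mnN+n^\alpha)$. If a random event fails and this budget is exceeded, the algorithm abandons the block.

*Finite precision.* Call a quantity *moderate* if it is at most $2^{\operatorname{poly}(b/\varepsilon)}$, with a polynomial that does not depend on the working precision $\zeta=2^{-\ell}$. Except with negligible probability, all matrices above have moderate norms and the Gaussian variables can be generated to accuracy $\zeta$. By (F2), $\mathbf U$ in (12) and $\mathbf B^{-p}(t)\mathbf G$ have moderate pseudoinverses.

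For $2^{-\ell}\mathbf I\preceq\mathbf M\preceq2^\ell\mathbf I$, the iteration $\mathbf X\leftarrow\mathbf X(3\mathbf I-\mathbf X\mathbf M\mathbf X)/2$, started at $2^{-\ell}\mathbf I$, gives $\mathbf M^{-1/2}$ to accuracy $\zeta$ in $\mathcal O(\ell)$ steps. Each step magnifies errors by at most $2^{\mathcal O(\ell)}$, so words of $\mathcal O(\ell^2)$ bits suffice.

Compare the computed run with the exact run that makes the same refresh decisions. Passing from a node to its child magnifies errors by a moderate factor, and there are at most $H$ such passages. Errors in successive additions to a snapshot only add. Nothing computed by a child affects its parent's matrices except through the refresh decisions.

It remains to treat the recursions in a leaf. A rounded Sherman–Morrison step adds the intended rank-one term to the inverse of the stored matrix, with an error that is a moderate multiple of $\zeta$. These errors add, so the terms of (5) are computed to within a moderate multiple of $\zeta$.

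In the QR update, project $\mathbf u$ off $\mathbf Y$ twice, and omit the new column if $\|\mathbf e\|\le\zeta^{1/4}$. Before rounding, $\mathbf Y^T\mathbf e=(\mathbf I-\mathbf Y^T\mathbf Y)^2\mathbf Y^T\mathbf u$. While $\|\mathbf Y^T\mathbf Y-\mathbf I\|\le\zeta^{1/2}$, an update therefore increases this defect by at most a moderate multiple of $\zeta^{3/4}$. For $\ell$ a large enough polynomial, the bound persists through all $Np$ updates.

Rotations do not magnify earlier errors. The errors in the factorization and in the stored products $\mathbf Q\mathbf Y$ and $\mathbf B(t)\mathbf Y$ thus remain moderate multiples of $\zeta^{1/4}$. So do the error in $f$ and the distance from $\mathbf W$ to an orthonormal basis of the exact subspace. Since $f,\widetilde F\ge1$, a polynomial $\ell$ makes each test accurate to within $e^{\pm\gamma}$, by induction on time, and gives (14). □

*Proof of Theorem 2:*

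Writing the outputs takes $mnN\ge n^2$ operations per block, so $\tau\ge2$. Suppose that $\tau<\omega$. We construct a multiplication algorithm with exponent below $\omega$.

Let $n=6q$ be large, $b=\lceil50\log_2(nN)\rceil$, and $\zeta=2^{1-b/2}$. Consider $b$-bit matrices $\mathbf M$ of size $(q\times q)$ and $\mathbf B$ of size $(q\times s)$, where $s\le q$ and both norms are at most one. We show that one run of the tracker reduces the product $\mathbf M\mathbf B$ to a product with $\lfloor s/2\rfloor$ columns.

*The input.* Partition the coordinates of $\mathbb R^n$ into $\mathbf c\in\mathbb R^s$, $\mathbf u,\mathbf v\in\mathbb R^q$, a free group of size $m-1$, and a remainder. Supply as samples the coefficient vectors of the following linear forms, in order:

- the entries of $\mathbf u-\mathbf B\mathbf c$ and of $\mathbf v-\mathbf M\mathbf u$;
- each coordinate in the remainder;
- $\mathbf h_1^T\mathbf c,\dots,\mathbf h_{s-1}^T\mathbf c$.

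Here $\mathbf h_1,\dots,\mathbf h_s$ are independent and uniform on the $b$-bit grid in $[-1,1]^s$, and are drawn before the run. There are $n-m\le N$ samples, so $\mathcal J_k^*=0$ throughout and all weights in (1) are at least $1/4$. By (14), the values of the forms supplied so far, on any output row, make a vector of norm at most $\zeta$.

The free columns of $\mathbf W$ have total squared norm at most $(m-1)(1+2^{-b})$. Some row therefore has norm at least $n^{-1/2}$ outside the free group. That norm is at most $3\|\mathbf c\|+4\zeta$. Let $(\mathbf c_i,\mathbf u_i,\mathbf v_i)$ come from the row with the largest $\|\mathbf c\|$ once all samples preceding $\mathbf h_i$ have been supplied. For $1\le i\le s$,

$$n^{-1}\le\|\mathbf c_i\|\le2,\qquad\|\mathbf v_i-\mathbf M\mathbf B\mathbf c_i\|\le2\zeta,\qquad|\mathbf h_j^T\mathbf c_i|\le\zeta\quad(j<i). \tag{21}$$

*The outputs span many directions.* By causality, $\mathbf c_i$ is independent of $\mathbf h_i$. It has an entry of magnitude at least $n^{-3/2}$, so $|\mathbf h_i^T\mathbf c_i|\ge n^{-4}$ except with probability $2n^{-5/2}$. Assume this for all $i$, and let $\mathbf C,\mathbf H,\mathbf V$ have columns $\mathbf c_i,\mathbf h_i,\mathbf v_i$.

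By (21), $\mathbf H^T\mathbf C$ is within $s\zeta$ of a triangular matrix of norm at most $n^2$ whose determinant has magnitude at least $n^{-4s}$. The $\lceil s/2\rceil$th largest singular value of that matrix is at least $n^{-10}$. Otherwise the product of its singular values would be less than $n^{s}n^{-5s}$. Since $\|\mathbf H\|\le n/6$, the matrix $\mathbf C$ has at least $\lceil s/2\rceil$ singular values of size $n^{-11}$ or more.

*Halving the product.* Put $\mathbf D=\mathbf I+n^{32}\mathbf C\mathbf C^T$ and $r=\lfloor s/2\rfloor$, so that $\lambda_{r+1}(\mathbf D)\ge n^{10}$. Apply Lemma 1 to $\mathbf D$ with $\gamma=1/2$ and $\xi=2^{-b}$. Let $\mathbf Q$ be an orthonormal basis of the resulting subspace, empty if $r=0$, and let $\boldsymbol\Pi=\mathbf I-\mathbf Q\mathbf Q^T$.

For a unit vector $\mathbf z$ in the range of $\boldsymbol\Pi$, we have $\mathbf z^T\mathbf D^{-1}\mathbf z\le e^{1/2}/\lambda_{r+1}(\widehat{\mathbf D})\le en^{-10}$. As $\mathbf D\succeq\mathbf I$, this gives $\|\mathbf D^{-1}\boldsymbol\Pi\|\le2n^{-5}$. Now

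$$\mathbf M\mathbf B=(\mathbf M\mathbf B\mathbf C)(n^{32}\mathbf C^T\mathbf D^{-1}\boldsymbol\Pi)+\mathbf M\mathbf B\mathbf D^{-1}\boldsymbol\Pi+\mathbf M(\mathbf B\mathbf Q)\mathbf Q^T. \tag{22}$$

Replace $\mathbf M\mathbf B\mathbf C$ by $\mathbf V$ in the first term, and drop the second term. Since $\|n^{32}\mathbf C^T\mathbf D^{-1}\|\le n^{16}$, the error is $\mathcal O(n^{-5})$. Compute the third term recursively, with a new run of the tracker, after rounding $\mathbf B\mathbf Q$ to $b$ bits. There are $\mathcal O(\log n)$ rounds, and their errors add. Apart from supplying and reading the tracker runs, the work is $\widetilde{\mathcal O}(qs^{\alpha-1})$ for any $\alpha>\omega$.

*Conclusion.* Given two $(q\times q)$ zero-one matrices, scale each by $2^{-\lceil\log_2 2q\rceil}$. Their norms are then at most $1/2$, and they stay below one under the roundings above. Put $\beta=(\omega-\tau)/2$, and split the second matrix into $\mathcal O(q^\beta)$ groups of at most $\lceil q^{1-\beta}\rceil$ columns. Apply the procedure to each group.

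The error is $\mathcal O(n^{-5}\log n)$, and the entries of the scaled product lie on a grid of spacing at least $n^{-2}$. Rounding therefore recovers the product exactly. The values of $s$ over all runs sum to at most $2q$, so the total failure probability tends to zero. The cost is

$$\widetilde{\mathcal O}\big(n^{\tau+\beta}+n^{\alpha-\beta(\alpha-2)}\big).$$

Because $\omega>\tau\ge2$, both exponents are below $\omega$ when $\alpha$ is close enough to $\omega$. This contradicts the definition of $\omega$. □

*Proof of Proposition 1:*

Maintain $\mathbf Z(k)=\sqrt\lambda\,\mathbf Z(k-1)+\mathbf x(k)\mathbf g^T(k)$, where $\mathbf g(k)$ has $s=\mathcal O((m+b)/\varepsilon^2)$ independent entries $\pm s^{-1/2}$. By [15], for each $k$ the following holds with probability at least $1-\xi$. There is a $c_k\ge0$ such that, for every rank-$m$ orthogonal projection $\boldsymbol\Pi$, the quantity $\|(\mathbf I-\boldsymbol\Pi)\mathbf Z(k)\|_F^2+c_k$ is within a factor $1\pm\varepsilon/8$ of the residual energy.

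Within a block, put $\mathbf M(t)=\mathbf I+\delta^{-1}\lambda^{-t}\mathbf Z(k_0+t)\mathbf Z^T(k_0+t)$. This matrix has moderate norm, changes by rank at most two per sample, and can be applied to a vector at cost $\widetilde{\mathcal O}(mn)$. By (5), an orthonormal basis for the range of $\mathbf M^p(t)\mathbf G$ can be maintained at that cost. Its initialization costs $\widetilde{\mathcal O}(m^2n)$ per block, and $m\le N$.

Apply Lemma 1 to a multiple of $\mathbf M^{-1}(t)$, with $\gamma=\varepsilon/16$ and $p$ chosen by (3). The range is a principal subspace of a matrix $\approx_\gamma\mathbf M(t)$. It therefore minimizes $\operatorname{tr}(\mathbf I-\boldsymbol\Pi)\mathbf M(t)$ to within a factor $e^{2\gamma}$. Its residual energy is at most $1+\varepsilon$ times the optimum, plus $n\delta$. The recursion for $\mathbf Z(k)$ is contractive, and the remaining rounding errors are bounded as for a leaf. □

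*Proof of Corollary 2:*

The proof of (20) and its cost bound apply to any sequence of rank-one increments with a known $\mathbf A(0)\succeq\mathbf I$ and moderate $\kappa$. Let $\mathbf D=\operatorname{diag}(L,\dots,L,1)$, with $L=\lceil(2^{b+2}(T+1)/\varepsilon)^{1/2}\rceil$, and let $\mathbf z(l)=[\mathbf x^T(l)\;\;{-d(l)}]^T$. Use one block, with $m=1$ and

$$\mathbf A(k)=\mathbf D\Big(\mathbf I+2^b\sum_{l\le k}\mathbf z(l)\mathbf z^T(l)\Big)\mathbf D.$$

The test vectors $[\boldsymbol\theta^T/L\;\;1]^T$ show that $F(\mathbf A(k))\le2^b\min E_k\le2^b(T+1)$. Since $\mathbf A(k)\succeq\mathbf D^2$, the unit output $\mathbf w=[\mathbf w_1^T\;\;w_2]^T$ satisfies $\|\mathbf w_1\|^2\le\varepsilon/2$.

For $\boldsymbol\theta(k)=L\mathbf w_1/w_2$, we have $\mathbf w^T\mathbf A(k)\mathbf w=2^bw_2^2E_k(\boldsymbol\theta(k))$. By (20), $E_k(\boldsymbol\theta(k))\le e^{\varepsilon/2}(1-\varepsilon/2)^{-1}\min E_k$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the claim and leaves room for rounding, since $\min E_k\ge2^{-b}$. □

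## 8. REFERENCES

[1] B. Yang, "Projection approximation subspace tracking," *IEEE Trans. Signal Processing,* vol. 43, pp. 95-107, 1995.

[2] S.C. Douglas and X. Sun, "A projection approximation minor subspace tracking algorithm," *Proc. IEEE Digital Signal Processing Workshop,* 2000.

[3] X.G. Doukopoulos and G.V. Moustakides, "Fast and stable subspace tracking," *IEEE Trans. Signal Processing,* vol. 56, no. 4, 2008.

[4] R. Badeau, G. Richard, and B. David, "Fast and stable YAST algorithm for principal and minor subspace tracking," *IEEE Trans. Signal Processing,* vol. 56, no. 8, 2008.

[5] "Nearly optimal online PCA with linear memory," arXiv:2612.21107, 2026.

[6] D. Adil and T. Saranurak, "Decremental $(1+\epsilon)$-approximate maximum eigenvector: Dynamic power method," arXiv preprint, 2024.

[7] M. Gu and S.C. Eisenstat, "A stable and fast algorithm for updating the singular value decomposition," research report, Yale University, 1993.

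[8] S. Jiang, B. Peng, and O. Weinstein, "The complexity of dynamic least-squares regression," *Proc. IEEE Symp. Foundations of Computer Science,* 2023.

[9] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," *Proc. ACM Symp. Theory of Computing,* 2015.

[10] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," *Proc. ACM-SIAM Symp. Discrete Algorithms,* 2025.

[11] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, Oct. 2026.

[12] N. Halko, P.-G. Martinsson, and J.A. Tropp, "Finding structure with randomness," *SIAM Review,* vol. 53, pp. 217-288, 2011.

[13] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *Advances in Neural Information Processing Systems,* 2015.

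[14] J.W. Daniel, W.B. Gragg, L. Kaufman, and G.W. Stewart, "Reorthogonalization and stable algorithms for updating the Gram-Schmidt QR factorization," *Math. Comp.,* vol. 30, pp. 772-795, 1976.

[15] M.B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for $k$-means clustering and low rank approximation," *Proc. ACM Symp. Theory of Computing,* 2015.

[16] G. Evensen, "Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics," *J. Geophys. Res.,* vol. 99, 1994.

[17] L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak, "Fast dynamic cuts, distances and effective resistances via vertex sparsifiers," *Proc. IEEE Symp. Foundations of Computer Science,* 2020.

[18] P. Bürgisser, M. Karpinski, and T. Lickteig, "Some computational problems of linear algebra as hard as matrix multiplication," *Computational Complexity,* vol. 1, pp. 131-155, 1991.

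[19] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. Conf. Learning Theory,* pp. 929-954, 2019.

[20] K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces,* vol. 1 (Amsterdam: North-Holland, 2001).

[21] J.A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adaptive Data Analysis,* vol. 3, pp. 115-126, 2011.

[22] C. Boutsidis and A. Gittens, "Improved matrix algorithms via the subsampled randomized Hadamard transform," *SIAM J. Matrix Anal. Appl.,* vol. 34, pp. 1301-1340, 2013.
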